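# Kendall functional principal component analysis for Lévy processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall functional principal component analysis (FPCA) replaces the covariance function by a Kendall's $\tau$ function $K$, on the premise that the two have the same eigenfunctions. We examine this premise for non-deterministic Lévy processes on $[0,1]$, whose covariance, when it exists, is always diagonalized by the same sine basis. Without any moment assumption, we prove the sharp inequality $K(1,1)\ge2$ and deduce that the sine basis diagonalizes $K$ only for Brownian motion with drift. Under a fourth moment, we compute the leading term of every off-diagonal entry of $K$ for long observation windows. Under a moment of order above two and the Hartman–Wintner condition, the high-order eigenfunctions of $K$ are asymptotically sines in an explicitly warped time. If such a process has jumps, they become orthogonal in the limit to every covariance eigenfunction. For the Poisson process, the eigenvalues of $K$ are of order $k^{-2}\log k$ rather than $k^{-2}$.

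## 1 Introduction

Many functional observations are running totals, such as accumulated counts, rainfall or returns. They are often skewed, heavy-tailed or discontinuous, which makes them natural candidates for robust FPCA.

Several robust methods are built on spatial signs. Marden (1999) and Han and Liu (2018) studied principal components of the multivariate Kendall's $\tau$ matrix, and Gervini (2008) studied spherical principal components of curves. Zhong et al. (2021a, 2021b) proposed Kendall FPCA and stated, with no distributional assumption, that the Kendall's $\tau$ function has the eigenfunctions of the covariance function. Their proof, however, takes the principal component scores to be independent. Wang et al. (2023) established the identity under a coordinate symmetry condition on the scores. These results give sufficient conditions, and they do not describe what Kendall FPCA estimates when the conditions are not met.

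The basic model for a running total is a Lévy process. Hackmann (2016) showed that a square-integrable Lévy process has the same covariance eigenfunctions as Brownian motion, and that its scores are dependent whenever it jumps. Dependence alone does not settle the matter. Elliptical processes can also have dependent scores, and Kendall FPCA is valid for them.

In this paper, we ask what Kendall FPCA estimates for a Lévy process. We show that any jump component destroys the identity of the eigenfunctions, and that the single number $K(1,1)$ detects this. The proof rests on an inequality of Brunn–Minkowski type for subadditive functions. Under a moment condition and a growth condition on the characteristic exponent, we then identify the high-order eigenfunctions of $K$ and the exact asymptotic cost of using them.

Section 2 sets out the model and the main theorems. Section 3 treats the Poisson process, and Section 4 contains a discussion. All proofs are in the Appendix.

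## 2 Methodology

### 2.1 Kendall FPCA for a Lévy process

Let $X$ be a real, non-deterministic Lévy process, let $\widetilde X$ be an independent copy, and put $D=X-\widetilde X$. Then $Ee^{i\theta D(t)}=e^{-t\psi(\theta)}$, where
$$\psi(\theta)=\tfrac12\sigma^2\theta^2+\int(1-\cos\theta x)\,\nu(dx)$$
and $\nu$ is a symmetric Lévy measure (Sato, 1999). The process $X$ has jumps exactly when $\nu\ne0$. Otherwise it is a Brownian motion with drift.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The Kendall's $\tau$ function is
$$K(s,t)=E\Big[\frac{D(s)D(t)}{\|D\|^2}\Big],\qquad s,t\in[0,1],$$
with $0/0=0$. It defines a positive operator of trace at most one, with eigenvalues $\lambda_1^\star\ge\lambda_2^\star\ge\cdots$ and orthonormal eigenfunctions $\phi_k^\star$.

If $v=\operatorname{var}X(1)<\infty$, the covariance function is $\Gamma(s,t)=v\min(s,t)$. Its eigenfunctions and eigenvalues are
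$$\phi_k(t)=\sqrt2\sin\omega_kt,\qquad \lambda_k=v/\omega_k^2,\qquad \omega_k=(k-\tfrac12)\pi .$$
We keep the notation $\phi_k$ when the variance is infinite.

Let $W$ be a standard Brownian motion, let $W[y]=\int_0^1y\,dW$, and let $\mathbf 1_t$ be the indicator of $[t,1]$. Define
$$B_t=W[\mathbf 1_t],\qquad \Psi(r)=\int_0^1\psi(rB_t)\,dt .$$
For $g\in L^2[0,1]$ we always write $G(t)=\int_t^1g$. The next lemma converts the Kendall normalization into a Brownian expectation. It is an instance of the Fubini argument used for stable processes by Donati-Martin, Song and Yor (1994).

**Lemma 1.** *For $r\ge0$, $\theta\in\mathbb R$ and $y,g\in L^2[0,1]$,*
$$E\exp\Big\{-\frac{r^2}{2}\|D+y\|^2+i\langle D,g\rangle+i\theta D(1)\Big\}=E\exp\Big\{irW[y]-\int_0^1\psi\big(rB_t+G(t)+\theta\big)dt\Big\}.$$

### 2.2 Estimation

From $N$ independent curves, Zhong et al. (2021a) form
$$\widehat K=\binom N2^{-1}\sum_{i<j}\frac{(X_i-X_j)\otimes(X_i-X_j)}{\|X_i-X_j\|^2}.$$
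They estimate $\phi_k$ by the $k$-th eigenfunction of $\widehat K$, and $\lambda_k$ by the sample variance of the corresponding scores.

By the law of large numbers, $\widehat K\to K$ in Hilbert–Schmidt norm. If $\lambda_k^\star$ is simple and $v<\infty$, the two estimators therefore converge to $\phi_k^\star$, up to sign, and to
$$\widetilde\lambda_k=\langle\Gamma\phi_k^\star,\phi_k^\star\rangle .$$
Any difference between $(\widetilde\lambda_k,\phi_k^\star)$ and $(\lambda_k,\phi_k)$ is a bias that persists as $N\to\infty$. We also compare the mean squared errors of reconstructing a curve from $n$ components in the two bases,
$$\mathrm{RE}_n=\sum_{k>n}\lambda_k,\qquad \mathrm{RE}_n^\star=\sum_{k>n}\widetilde\lambda_k .$$

### 2.3 Theoretical results

**Theorem 1.** *For every non-deterministic Lévy process,*
$$K(1,1)=P(\|D\|>0)+2E\int_0^\infty\Psi(r)e^{-\Psi(r)}\frac{dr}{r}\ \in[2,\infty].\tag{1}$$
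*Moreover, the following statements are equivalent:*

1. *$K(1,1)=2$;*
2. *every $\phi_k$ is an eigenfunction of $K$;*
3. *$X$ is a Brownian motion with drift.*

For an $\alpha$-stable process, $\Psi(r)=r^\alpha\Psi(1)$, so (1) gives $K(1,1)=1+2/\alpha$. For a compound Poisson process, $K(1,1)=\infty$.

**Remark 1.** The failure does not require rough paths. Take a square-integrable Lévy process with jumps and project it onto the span of $\phi_1,\dots,\phi_n$. The projected curves are trigonometric polynomials with covariance eigenfunctions $\phi_1,\dots,\phi_n$. By bounded convergence, the entries of their Kendall operator tend to $\langle K\phi_j,\phi_k\rangle$ as $n\to\infty$. For large $n$, they are thus smooth counterexamples to Lemma 1 of Zhong et al. (2021a) as stated.

The next result concerns individual components, including the leading ones. For $a>0$, let $K_a$ be the Kendall's $\tau$ function of $t\mapsto X(at)$, which corresponds to an observation window of length $a$. For $j\neq k$, exactly one of $|j-k|$ and $j+k-1$ is odd, and we call it $n_{jk}$. We use two conditions.

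- **(C1)** $\psi(\theta)/\log\theta\to\infty$ as $\theta\to\infty$.
- **(C2)** $E|X(1)|^{2+\delta}<\infty$ for some $\delta\in(0,1]$.

Condition (C1) is that of Hartman and Wintner (1942). It holds whenever $\sigma>0$, and also for normal inverse Gaussian and tempered stable processes.

**Theorem 2.** *Suppose that $EX(1)^4<\infty$, and let $\gamma$ be the excess kurtosis of $X(1)$. For $j\ne k$,*
$$\lim_{a\to\infty}a\langle K_a\phi_j,\phi_k\rangle=-\frac\gamma2\int_0^\infty\frac{\omega_j\omega_k\,r^3\,dr}{(\omega_j^2+r^2)(\omega_k^2+r^2)(n_{jk}^2\pi^2+4r^2)\sqrt{\cosh r}} .$$
*Suppose also that $X$ has jumps, and that it either satisfies (C1) or is compound Poisson. Then, for all $a$ outside a countable set, no $\phi_k$ is an eigenfunction of $K_a$.*

We now describe the functions that replace the sines. Put $m(dx)=\sigma^2\delta_0(dx)+x^2\nu(dx)$, and define
$$w(t)=\int E\big[\|D+x\mathbf 1_t\|^{-2}\big]\,m(dx),\qquad L=\int_0^1\sqrt w,\qquad h(t)=\frac1L\int_0^t\sqrt w .$$

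**Theorem 3.** *Assume (C1) and (C2). Then $w$ is positive and absolutely continuous on $[0,1]$, and $\lambda_k^\star$ is simple for large $k$. As $k\to\infty$, we have $\lambda_k^\star\sim L^2/\omega_k^2$ and, for a suitable choice of signs,*
$$\sup_{0\le t\le 1}\Big|\phi_k^\star(t)-\sqrt{2h'(t)}\,\sin\{\omega_kh(t)\}\Big|\to0 .\tag{2}$$
*If in addition $X$ has jumps, then $w(t)<w(1)$ for all $t<1$,*
$$\lim_{k\to\infty}\sup_{j\ge1}|\langle\phi_k^\star,\phi_j\rangle|=0,\tag{3}$$
*and*
$$\lim_{k\to\infty}\frac{\widetilde\lambda_k}{\lambda_k}=\lim_{n\to\infty}\frac{\mathrm{RE}_n^\star}{\mathrm{RE}_n}=\int_0^1\frac{dt}{h'(t)}>1 .\tag{4}$$

**Remark 2.** An early jump inflates $\|D\|$ and so reduces its own weight in $K$, whereas a jump at the very end of the window does not. The warp $h$ records this imbalance. By (3), $\|\phi_k^\star-\phi_k\|^2\to2$ however small the jump component is, and no relabelling of the components removes the bias. By (4), the reconstruction error nevertheless keeps its optimal order.

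## 3 The Poisson process

Zhong et al. (2021a) list Poisson data among the possible extensions of their method. The Poisson process violates (C1), and for it even the decay rate of the eigenvalues changes.

**Theorem 4.** *If $X$ is a Poisson process of intensity $a$, then*
$$\lambda_k^\star\sim\frac{4a^2e^{-2a}}{\pi^2}\,\frac{\log k}{k^2}\qquad(k\to\infty).$$

The logarithm comes from pairs of curves that each have one event, at nearly the same time. The normalization gives their small difference full weight.

The leading components are explicit when events are rare. As $a\to0$, conditioning on the number of jumps of $D$ shows that $K/(2a)$ converges in trace norm to the one-jump kernel $-\log\{1-\min(s,t)\}$. Its eigenequation is $\lambda\{(1-t)f'\}'=-f$, with $f(0)=0$ and $(1-t)f'(t)\to0$ as $t\to1$. Hence, in $L^2$ and up to sign,
$$\phi_k^\star(t)\to\frac{J_0(j_{0,k}\sqrt{1-t})}{J_1(j_{0,k})},$$
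where $j_{0,k}$ is the $k$-th positive zero of the Bessel function $J_0$.

Integrating the power series of $J_0$ gives limiting squared biases $\|\phi_k^\star-\phi_k\|^2$ of about $0.04$ for $k=1$ and $0.38$ for $k=2$. For scale, the total integrated squared errors in the Gaussian simulations of Zhong et al. (2021a), with $N=100$, are about $0.03$ to $0.04$.

## 4 Discussion

Among Lévy processes, Kendall FPCA recovers the sine basis only in the Gaussian case. The cause is the choice of normalization, since the $L^2$ norm of a path depends on the order and the signs of its increments. On the grid $t_i=i/d$, one could instead divide by the sum of squared increments of $D$. The increments are independent, identically distributed and symmetric, so the resulting matrix is a multiple of $\{\min(t_i,t_j)\}$ for every Lévy process. This repair is specific to the Lévy model.

Some questions remain open. We do not know whether the exceptional set in Theorem 2 is empty, and Theorem 3 does not cover infinite variance. The largest possible constant in (4) is also unknown. The rare-event kernel of Section 3 corresponds to $h(t)=1-\sqrt{1-t}$, for which the integral equals $4/3$.

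## Appendix A. Proofs

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Lemma 1.** First replace $D$ by $D_n=\sum_{j=1}^n\Delta_j\mathbf 1_{j/n}$, where $\Delta_j=D(j/n)-D\{(j-1)/n\}$. Take $W$ independent of $D$ and use $e^{-r^2\|x\|^2/2}=Ee^{irW[x]}$. The left side becomes
$$E\exp\Big[irW[y]+i\sum_j\Delta_j\{rB_{j/n}+G(j/n)+\theta\}\Big].$$
Conditioning on $W$ gives the right side, with a Riemann sum in place of the integral. Now let $n\to\infty$ and use bounded convergence. ∎

In particular,
$$Z(r):=Ee^{-r^2\|D\|^2/2}=Ee^{-\Psi(r)},\qquad Ee^{-r^2\|D+y\|^2/2}\le Z(r).\tag{5}$$
We write $\beta$ for a standard Brownian motion on $[0,\infty)$ with $\beta_u=B_{1-u}$ for $u\le1$.

The inequality in Theorem 1 comes from the following lemma. Its first step adapts the monotone parametrization of Henstock and Macbeath (1953).

**Lemma 2.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous and subadditive, with $f(0)=0$ and $f(r)\to\infty$ as $r\to\infty$. Then*
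$$J:=\int_0^\infty f(r)^2e^{-f(r)^2}\frac{dr}r\ge\frac12 .$$
*If equality holds, then $f(2r)=2f(r)$ for all $r$.*

*Proof.* For a bounded measurable set $A\subset(0,\infty)$ containing some interval $(0,\epsilon]$, define
$$\rho(A)=\epsilon\exp\int_{A\cap(\epsilon,\infty)}\frac{dr}{r}.$$
This does not depend on $\epsilon$, is monotone in $A$, and satisfies $\rho(2A)=2\rho(A)$.

Suppose that $A$ is a finite union of intervals of the form $(x,y]$. Rescaling each interval in turn so that it abuts the previous one produces $(0,\rho(A)]$. Hence $A$ is the range of $u\mapsto u\,s_A(u)$ on $(0,1]$, where $s_A$ is a left-continuous nondecreasing step function with $s_A(0+)=\rho(A)$.

Conversely, for any positive step function $s$ of this kind, the map $u\mapsto u\,s(u)$ is injective and preserves $du/u$. Its range therefore has $\rho=s(0+)$. Taking $s=s_A+s_{A'}$ gives
$$\rho(A+A')\ge\rho(A)+\rho(A').$$
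Approximation from inside extends this inequality to open sets.

Put $A_y=\{r>0:f(r)<y\}$ and $\varrho(y)=\rho(A_y)$. Subadditivity gives $A_x+A_y\subset A_{x+y}$, so $\varrho(x+y)\ge\varrho(x)+\varrho(y)$. By strict concavity of the logarithm, $H(y)=y\log\{\varrho(y)/y\}$ satisfies
$$H(x+y)\ge H(x)+H(y),\tag{6}$$
with strict inequality unless $\varrho(x)/x=\varrho(y)/y$.

Rescale $r$ so that $\varrho(1)=1$. The function $y^2e^{-y^2}$ increases on $(0,1)$ and decreases afterwards. Applying Tonelli's theorem separately on $\{f<1\}$ and $\{f\ge1\}$ gives
$$J=2\int_0^\infty(y^3-y)e^{-y^2}\log\varrho(y)\,dy,$$
with a nonnegative integrand. For $\varrho(y)=y$, the right side equals $1/2$. We may assume $J<\infty$, and then $H$ is integrable against $(1+y^2)e^{-y^2}$. Therefore
$$\begin{aligned}J-\frac12&=2\int_0^\infty(y^2-1)e^{-y^2}H(y)\,dy\\&=2\int_0^\infty\!\!\int_0^\infty(x+y)e^{-(x+y)^2}\{H(x+y)-H(x)-H(y)\}\,dx\,dy .\end{aligned}$$
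The last equality is checked by integrating the three terms separately. By (6), $J\ge1/2$.

If equality holds, then $\varrho(y)/y$ is constant almost everywhere, and hence everywhere, because $\varrho$ is monotone. The sets $2A_y\subset A_{2y}$ then have the same $\rho$, so they differ by a null set. If $f(2r)<2y<2f(r)$ for some $r$ and $y$, their difference would contain a neighbourhood of $2r$. Thus $f(2r)=2f(r)$. ∎

**Proof of Theorem 1.** Fix $r>0$. Take $y=g=0$ in Lemma 1 and average over $\theta\sim\mathcal N(0,\epsilon r^2)$ to get
$$E\exp\Big[-\frac{r^2}2\{\|D\|^2+\epsilon D(1)^2\}\Big]=E\exp\Big\{-\int_\epsilon^{1+\epsilon}\psi(r\beta_u)\,du\Big\}.$$
Differentiate at $\epsilon=0+$. Monotone convergence applies on the left. Dominated convergence applies on the right, since $\psi(\theta)\le C(1+\theta^2)$. We obtain
$$\frac{r^2}2E\big[D(1)^2e^{-r^2\|D\|^2/2}\big]=E\big[\psi(r\beta_1)e^{-\Psi(r)}\big].$$
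Brownian scaling gives $E\exp\{-\int_0^T\psi(r\beta_u)du\}=Ee^{-T\Psi(r\sqrt T)}$. The function $Z$ is smooth on $(0,\infty)$, so differentiating at $T=1$ yields
$$E\big[\psi(r\beta_1)e^{-\Psi(r)}\big]=E\big[\Psi(r)e^{-\Psi(r)}\big]-\frac r2Z'(r).$$
Combine the last two displays, multiply by $2/r$ and integrate over $r>0$. Almost surely $D$ is continuous at $1$, so $D(1)=0$ on $\{\|D\|=0\}$. This gives the identity in (1).

The occupation measure of $\beta$ has a density. Hence, almost surely, $\int_0^1\cos(rx\beta_u)du\to0$ as $r\to\infty$, for every $x\ne0$. If $\sigma=0$ and $\nu$ is finite, then $\Psi(r)\to\nu(\mathbb R)\in(0,\infty)$, so $K(1,1)=\infty$.

In all other cases, Fatou's lemma gives $\Psi(r)\to\infty$, and $P(\|D\|>0)=1$ by (5). By Minkowski's inequality, $\sqrt\psi$ is subadditive, and hence so is $\sqrt\Psi$. Lemma 2 with $f=\sqrt\Psi$ gives $K(1,1)\ge2$. If $\nu\ne0$, the inequality is strict, because
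$$4\Psi(1)-\Psi(2)=2\int_0^1\!\!\int(1-\cos x\beta_u)^2\,\nu(dx)\,du>0$$
almost surely. Thus statement 1 implies statement 3.

Statement 3 implies statement 2, because the variables $\langle D,\phi_k\rangle$ are then independent and symmetric.

Finally, suppose that $K\phi_k=\kappa_k\phi_k$ for all $k$. Then $\kappa_k\ge0$ and $\sum\kappa_k\le1$. Taking the trace of $K$ against multiplication by $\mathbf 1_{1-\epsilon}$ gives
$$E\Big[\frac{\epsilon^{-1}\int_{1-\epsilon}^1D^2}{\|D\|^2}\Big]=\sum_k\frac{\kappa_k}{\epsilon}\int_{1-\epsilon}^1\phi_k^2\le2 .$$
By Fatou's lemma, $K(1,1)\le2$. Hence statement 2 implies statement 1. ∎

**Lemma 3.** *Under (C1), for all $a,p>0$, we have $Ee^{-a\Psi(r)}=O(r^{-p})$ as $r\to\infty$, and $\sup_{y\in L^2}E\|D+y\|^{-p}<\infty$.*

*Proof.* Let $\ell$ be the time spent by $\beta$ in $[-r^{-1/2},r^{-1/2}]$ up to time $1$. The Markov property and the bound $(2\pi u)^{-1/2}$ on the transition density give $E\ell^n\le C_nr^{-n/2}$ for every $n$. Thus $P(\ell>1/2)$ decays faster than any power of $r$. On $\{\ell\le1/2\}$, we have $\Psi(r)\ge\frac12\inf_{\theta\ge\sqrt r}\psi(\theta)$, and (C1) gives the first claim. The second follows from (5) and $\|x\|^{-p}=C_p\int_0^\infty r^{p-1}e^{-r^2\|x\|^2/2}dr$. ∎

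**Proof of Theorem 2.** Write $D_j=\langle D,\phi_j\rangle$ and $W_j=W[\phi_j]$. Differentiating Lemma 1 in $y$ along $\phi_j$ and $\phi_k$ gives
$$r^2E[D_jD_ke^{-r^2\|D\|^2/2}]=-E[W_jW_ke^{-\Psi(r)}].$$
Hence
$$\langle K\phi_j,\phi_k\rangle=-\int_0^\infty E\big[W_jW_ke^{-\Psi(r)}\big]\frac{dr}r .\tag{7}$$
Since $|D_jD_k|\le\|D\|^2$, the range $r>R$ contributes at most $Z(R)$ in absolute value.

Rescale so that $\operatorname{var}D(1)=1$. Then $\int x^4\nu(dx)=\gamma/2$. By scale invariance, $K_a$ may be computed from the exponent $\psi_a(\theta)=a\psi(\theta/\sqrt a)$. Let $\Psi_a$ and $Z_a$ be the corresponding quantities. We have
$$0\le a\{\theta^2/2-\psi_a(\theta)\}\le\gamma\theta^4/48,$$
and the middle term tends to the upper bound as $a\to\infty$. In particular, $\psi_a(\theta)\ge\theta^2/4$ for $|\theta|\le c_0\sqrt a$, with some $c_0>0$. For $r\le a^{1/4}$, it follows that
$$Z_a(r)\le Ee^{-r^2\|B\|^2/4}+P(\max_t|B_t|>c_0r)\le Ce^{-cr},\tag{8}$$
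where we used $Ee^{-r^2\|B\|^2/2}=(\cosh r)^{-1/2}$. So the range $r>a^{1/4}$ contributes $o(1/a)$ to (7).

The expansion $B_t=\sum_l\sqrt2\,W_l\cos(\omega_lt)/\omega_l$ gives $\|B\|^2=\sum_lW_l^2/\omega_l^2$. Thus $E[W_jW_ke^{-r^2\|B\|^2/2}]=0$, and we may subtract this term in (7). Moreover,
$$0\le a\big(e^{-\Psi_a(r)}-e^{-r^2\|B\|^2/2}\big)\le\frac{\gamma r^4}{48}\,e^{-\Psi_a(r)}\int_0^1B_t^4\,dt .$$
By (8) and the Cauchy–Schwarz inequality, dominated convergence applies on $r\le a^{1/4}$. We obtain
$$a\langle K_a\phi_j,\phi_k\rangle\to-\frac\gamma{48}\int_0^\infty r^3\int_0^1E\big[W_jW_kB_t^4e^{-r^2\|B\|^2/2}\big]dt\,dr.\tag{9}$$

Consider the probability measure with density $\sqrt{\cosh r}\,e^{-r^2\|B\|^2/2}$. Under it, the $W_l$ are independent centred normal variables with variances $\omega_l^2/(\omega_l^2+r^2)$, so
$$\operatorname{cov}(W_l,B_t)=\frac{\sqrt2\,\omega_l\cos\omega_lt}{\omega_l^2+r^2},\qquad \operatorname{var}B_t=\frac{\sinh r+\sinh\{r(1-2t)\}}{2r\cosh r}.$$
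The mean of $W_jW_kB_t^4$ is $12\operatorname{cov}(W_j,B_t)\operatorname{cov}(W_k,B_t)\operatorname{var}B_t$. Also,
$$2\cos\omega_jt\cos\omega_kt=\cos\{(j-k)\pi t\}+\cos\{(j+k-1)\pi t\}.$$
For $n\ge1$, the integral $\int_0^1\cos(n\pi t)\operatorname{var}B_t\,dt$ equals $2/(n^2\pi^2+4r^2)$ if $n$ is odd, and zero if $n$ is even. Substituting in (9) gives the stated limit.

If $X$ has jumps, then $\gamma>0$, so $a\mapsto\langle K_a\phi_j,\phi_k\rangle$ is not identically zero. We show that it is analytic on $(0,\infty)$. It is given by (7) with $a\Psi$ in place of $\Psi$. Under (C1), this integral converges locally uniformly for complex $a$ with $\operatorname{Re}a>0$. For large $r$, this follows from Lemma 3 and the Cauchy–Schwarz inequality. For small $r$, it follows from $EW_jW_k=0$ and $|e^{-a\Psi(r)}-1|\le|a|r^2\|B\|^2/2$.

In the compound Poisson case, conditioning on the number of jumps gives $e^{-a\nu(\mathbb R)}\sum_nb_n\{a\nu(\mathbb R)\}^n/n!$ with $|b_n|\le1$, which is entire. In both cases, each off-diagonal entry has at most countably many zeros. The union of these zero sets is the exceptional set. ∎

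**Proof of Theorem 3.** We write $K$ as the Green operator of a Sturm–Liouville problem minus a remainder, and show that the remainder does not move the high-order eigenfunctions.

*Step 1: regularity of $w$.* The measure $m$ is finite, so by Lemma 3 the function $w$ is positive, bounded and continuous. For fixed $x$, put $M(t)=\|D+x\mathbf 1_t\|^2$. Almost everywhere,
$$M'(t)=-2xD(t)-x^2\le D(t)^2.$$
By Hölder's inequality, (C2) and Lemma 3, we have $E\int_0^1|M'|M^{-2}<\infty$, and $E[D(t)^2M(t)^{-2}]\le C$ uniformly in $x$ and $t$. Thus $t\mapsto EM(t)^{-1}$ is absolutely continuous, lies in $[0,C]$, and has derivative at least $-C$. Its total variation is therefore bounded uniformly in $x$. Integrating against $m$ shows that $w$ is absolutely continuous.

Since $\psi''(\theta)=\int\cos(\theta x)\,m(dx)$, Lemma 1 also gives
$$w(t)=\int_0^\infty rE\big[\psi''(rB_t)e^{-\Psi(r)}\big]dr.\tag{10}$$

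*Step 2: decomposition of $K$.* Let $\mathcal H=L^2(re^{-\Psi(r)}dr\,dP)$ and $SG=\int_0^1\psi'(rB_t)G(t)dt$. Because $|\psi'(\theta)|\le C|\theta|$, Lemma 3 shows that $S$ is a Hilbert–Schmidt operator from $L^2(w\,dt)$ to $\mathcal H$. Differentiate Lemma 1 twice in $g$ and integrate against $r\,dr$ to get
$$\langle Kg,g\rangle=\int_0^1wG^2-\|SG\|_{\mathcal H}^2 .\tag{11}$$
Thus $K=K_0-A^*A$, where $K_0(s,t)=\int_0^{\min(s,t)}w$ and $Ag=SG$.

The left side of (11) equals $E[(\int G\,dD)^2/\|D\|^2]$. By approximation and Fatou's lemma, the right side is at least this quantity for every $G\in L^2$. It is therefore positive whenever $G\ne0$. Hence $K$ is injective and, since $S$ is compact, $\|S\|<1$.

*Step 3: the spectrum of $K_0$.* Let $\mu_k=\eta_k^{-2}$ and $f_k$ be the ordered eigenvalues and orthonormal eigenfunctions of $K_0$. Put $e_k(t)=\eta_k\int_t^1f_k$. The $e_k$ are orthonormal in $L^2(w\,dt)$, and
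$$f_k'=\eta_kwe_k,\qquad e_k'=-\eta_kf_k,\qquad f_k(0)=e_k(1)=0 .$$
By Sturm's oscillation theorem, the $\mu_k$ are simple and $f_k$ has $k-1$ zeros in $(0,1)$.

We use the Prüfer variable $V=w^{1/4}e_k+iw^{-1/4}f_k$, with the sign chosen so that $V(0)>0$. It satisfies
$$V'=i\eta_k\sqrt w\,V+b\overline V,\qquad b=w'/(4w)\in L^1.$$
Gronwall's inequality and the Riemann–Lebesgue lemma give
$$\sup_t\Big|e^{-i\eta_kLh(t)}\frac{V(t)}{V(0)}-1\Big|\le e^{\|b\|_{1}}\sup_t\Big|\int_0^tb\,e^{-2i\eta_kLh}\Big|\to0 .$$
The argument of $V$ crosses multiples of $\pi$ only upwards, and exactly at the zeros of $f_k$. As $V(1)$ is purely imaginary, its argument is $\omega_k$. Hence $\eta_k=\omega_k/L+o(1)$. Using $\|f_k\|=1$, we obtain, uniformly on $[0,1]$,
$$f_k=\sqrt{2h'}\sin(\omega_kh)+o(1),\qquad e_k=\sqrt{2/L}\,w^{-1/4}\cos(\omega_kh)+o(1).\tag{12}$$
In particular, both families are uniformly bounded. Integrating $e_k=f_k'/(\eta_kw)$ by parts gives $\sup_t|\int_0^te_k|\le C/k$.

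*Step 4: size of the remainder.* Put $\zeta_j=Se_j$. We have $\zeta_j=\int Y_x\,m(dx)$, where
$$Y_x=\int_0^1x^{-1}\sin(rxB_t)\,e_j(t)\,dt,$$
interpreted by continuity at $x=0$. Clearly $|Y_x|\le C/|x|$. Integration by parts also gives
$$Y_x=\int_0^1\Big(\int_0^{1-u}e_j\Big)\,d\{x^{-1}\sin(rx\beta_u)\}.$$
By Itô's formula and the Burkholder inequality, $(EY_x^4)^{1/4}\le C(r+r^2|x|)/j$. Interpolating between the two bounds yields
$$(EY_x^4)^{1/4}\le C(1+r^2)(1+|x|^\delta)\,j^{-(1+\delta)/2}.$$
Condition (C2) implies $\int|x|^\delta m(dx)<\infty$ (Sato, 1999, Theorem 25.3). The Minkowski and Cauchy–Schwarz inequalities and Lemma 3 now give
$$\|\zeta_j\|_{\mathcal H}^2\le Cj^{-1-\delta}.\tag{13}$$

*Step 5: perturbation.* We argue with relative eigenvalue gaps, in the spirit of Jirak and Wahl (2023). Let $z_k=\mu_k(1-k^{-1-\delta/2})$. For $z\in[z_k,\mu_k]$, we have $z^{-1/2}=\eta_k+o(1)$. Also $|\eta_j-\eta_k|\ge c|j-k|$. So, for large $k$ and all $j\ne k$,
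$$\frac z{|\mu_j-z|}\le\frac{Cj}{|j-k|},\qquad\frac{\sqrt{\mu_j\mu_k}}{|\mu_j-z|}\le\frac{C\sqrt{jk}}{|j-k|}.\tag{14}$$
Define operators on $\mathcal H$ by
$$T=\sum_j\zeta_j\otimes\zeta_j,\qquad T_k(z)=\sum_{j\ne k}\frac{\mu_j}{\mu_j-z}\,\zeta_j\otimes\zeta_j .$$
Then $\|T\|\le\|S\|^2<1$. By (13) and (14), uniformly in $z\in[z_k,\mu_k]$,
$$\|T_k(z)-T\|\le Ck^{-1-\delta}+C\sum_{j\ne k}\frac{j^{-\delta}}{|j-k|}\to0 .$$

Let $s\in[0,1]$, and let $g=\sum c_jf_j$ be a unit eigenfunction of $K_0-sA^*A$ with eigenvalue $z\in[z_k,\mu_k]$. Since $Af_j=\sqrt{\mu_j}\,\zeta_j$,
$$(\mu_j-z)c_j=s\sqrt{\mu_j}\,\langle\zeta_j,Ag\rangle_{\mathcal H}.\tag{15}$$
It follows that $Ag=c_k\sqrt{\mu_k}\,\zeta_k+sT_k(z)Ag$. For large $k$, therefore,
$$\|Ag\|_{\mathcal H}\le C|c_k|\sqrt{\mu_k}\,\|\zeta_k\|_{\mathcal H}.$$
In particular $c_k\ne0$, since otherwise (15) would force $g=0$. Substituting this bound in (15) gives
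$$\mu_k-z\le C\mu_kk^{-1-\delta},\qquad |c_j|\le\frac{C(jk)^{-\delta/2}}{|j-k|}\quad(j\ne k).\tag{16}$$

The $k$-th eigenvalue of $K_0-sA^*A$ is continuous and nonincreasing in $s$, and it equals $\mu_k$ at $s=0$. By (16), it cannot reach $z_k$ when $k$ is large. Hence
$$\mu_{k+1}<z_k<\lambda_k^\star\le\mu_k,$$
which proves simplicity and $\lambda_k^\star\sim L^2/\omega_k^2$.

Now apply (16) to $g=\phi_k^\star$, with $c_k>0$. Since $k\le j+|j-k|$, we get $\sum_{j\ne k}(1+k/j)|c_j|\to0$, and so $c_k\to1$. Consequently, uniformly in $t$,
$$\phi_k^\star(t)=f_k(t)+o(1),\qquad\eta_k\int_t^1\phi_k^\star=e_k(t)+o(1).$$
Together with (12), the first relation proves (2). The second gives
$$\widetilde\lambda_k=v\int_0^1\Big(\int_t^1\phi_k^\star\Big)^2dt\sim\frac{vL}{\omega_k^2}\int_0^1w^{-1/2}=\lambda_k\int_0^1\frac{dt}{h'(t)}.$$
Summing over $k>n$ proves both equalities in (4).

*Step 6: the warp is nowhere linear.* Suppose that $\nu\ne0$. Then $\psi''(\theta)<\psi''(0)$ for almost every $\theta$, so (10) gives $w(t)<w(1)$ for $t<1$. As $\int_0^1 h'=1$, Jensen's inequality gives the strict inequality in (4).

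We next show that $w$ is analytic on $(0,1)$. Fix $\epsilon\in(0,1/2)$, and let $\mathcal L=-\frac12\partial_y^2+\psi(ry)$, a nonnegative self-adjoint operator on $L^2(\mathbb R)$. For $\epsilon<u<1-\epsilon$, the Feynman–Kac formula gives
$$E\big[\psi''(r\beta_u)e^{-\Psi(r)}\big]=\int_{\mathbb R}\big(e^{-(u-\epsilon)\mathcal L}p\big)(y)\,\psi''(ry)\,\big(e^{-(1-\epsilon-u)\mathcal L}q\big)(y)\,dy,$$
where
$$p(y)\,dy=E\big[e^{-\int_0^\epsilon\psi(r\beta_s)ds};\ \beta_\epsilon\in dy\big],\qquad q(y)=Ee^{-\int_0^\epsilon\psi(ry+r\beta_s)ds}.$$
The right side is analytic in the strip $\epsilon<\operatorname{Re}u<1-\epsilon$, where it is bounded by $\psi''(0)\|p\|_2\|q\|_2$. We have
$$\|p\|_2^2\le\|p\|_\infty\|p\|_1\le(2\pi\epsilon)^{-1/2}Ee^{-\epsilon\Psi(r\sqrt\epsilon)}.$$
By the Jensen and Minkowski inequalities and (C1), $\|q\|_2\le\|e^{-\epsilon\psi(r\,\cdot)}\|_2=Cr^{-1/2}$. Lemma 3 shows that the product is integrable against $r\,dr$, so (10) is analytic. Since $w$ is not constant, every level set of $h'$ has measure zero.

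*Step 7: proof of (3).* By (2), it suffices to show that
$$\int_0^1\sqrt{h'(t)}\cos\big[\omega\{h(t)-\xi t\}\big]dt\to0\quad\text{as }\omega\to\infty,\text{ uniformly in }\xi\in\mathbb R .$$
Put $U=h'-\xi$ and insert
$$1=\frac{\epsilon}{U^2+\epsilon}+\frac{U^2}{U^2+\epsilon}$$
into the integrand. The distribution of $h'$ under Lebesgue measure has no atoms, so the first part tends to zero with $\epsilon$, uniformly in $\xi$ and $\omega$. For fixed $\epsilon$, the function $\sqrt{h'}\,U/(U^2+\epsilon)$ has supremum and total variation bounded uniformly in $\xi$. One integration by parts shows that the second part is $O(1/\omega)$. ∎

**Proof of Theorem 4.** We restrict all quadratic forms to $\{g:\int_0^1 g=0\}$, which shifts eigenvalue indices by at most one. On this space $G(0)=G(1)=0$. The form
$$Q_1(g)=\int_0^1\frac{G(t)^2}{t(1-t)}\,dt$$
is diagonalized by the shifted Legendre polynomials, with eigenvalues $1/\{k(k+1)\}$ (Anderson and Darling, 1952).

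The number $n$ of jumps of $D$ is Poisson with mean $2a$, and the jumps have uniform times and independent random signs. With probability $a^2e^{-2a}$, there are exactly two jumps and their signs are opposite. Given this event, the mean of $\langle D,g\rangle^2/\|D\|^2$ is
$$Q(g)=\int_0^1\!\!\int_0^1\frac{\{G(s)-G(t)\}^2}{|s-t|}\,ds\,dt .$$
If $n=1$, the conditional mean is $\int_0^1 G(t)^2(1-t)^{-1}dt\le Q_1(g)$.

In the remaining cases with $n\ge2$, fix the signs and let $t_1<\dots<t_n$ be the jump times. Then $|D|\ge1$ on two specified spacings, of lengths $\Delta$ and $\Delta'$. These follow $t_1$ and $t_2$ if $n=2$, and $t_1$ and $t_3$ if $n\ge3$. Hence
$$\frac{\langle D,g\rangle^2}{\|D\|^2}\le\frac{n\sum_iG(t_i)^2}{\sqrt{\Delta\Delta'}} .$$
Under the weight $(\Delta\Delta')^{-1/2}$, the Dirichlet integral shows that $t_i$ has density $\pi n\,b_{p,q}(t)$, where $b_{p,q}$ is a beta density with $p,q>0$ and $p+q=n$. The derivative of $t(1-t)b_{p,q}(t)$ is $(p-nt)b_{p,q}(t)$, so $t(1-t)b_{p,q}(t)\le n$. The conditional mean is therefore at most $\pi n^4Q_1(g)$. Summing over $n$ gives
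$$0\le\langle Kg,g\rangle-a^2e^{-2a}Q(g)\le CQ_1(g).$$

Extend $G$ to an odd function of period two, and put
$$\widetilde Q(g)=\int_0^1\!\!\int_{-1}^1\frac{\{G(t+u)-G(t)\}^2}{|u|}\,du\,dt .$$
The region $t+u\in[0,1]$ gives $Q(g)$. Where $t+u=-s<0$, the integrand is at most $2G(s)^2/s+2G(t)^2/t$, and the other endpoint is treated in the same way. Thus $0\le\widetilde Q-Q\le CQ_1$.

The form $\widetilde Q$ is diagonal in the basis $g=\sqrt2\cos k\pi t$, with eigenvalues
$$\frac4{\pi^2k^2}\int_0^1\frac{1-\cos k\pi u}{u}\,du\sim\frac{4\log k}{\pi^2k^2}.$$
We have shown that $K$ differs from $a^2e^{-2a}\widetilde Q$ by a form lying between $-CQ_1$ and $CQ_1$, whose singular values are $O(k^{-2})$. Apply Weyl's inequalities with an index shift of $\lceil\epsilon k\rceil$, let $k\to\infty$, and then let $\epsilon\to0$. ∎
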